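# The Range of Consensus Values under Confirmation Bias in Sparse Balanced Influence Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the opinion model of Alvim, Amorim, Knight, Quintero and Valencia, unbiased agents on a connected balanced influence graph (a circulation) converge to the average of their initial beliefs. We determine what remains of this theorem under confirmation bias, for $n\to\infty$ agents with at most $k_n$ influencers each, where $4\le k_n=o(n)$. If the initial beliefs differ by at most a fixed $\Delta<1$, the attainable consensus values fill, up to a vanishing error, an interval whose endpoints are computed by a greedy procedure. Both endpoints are approached by time-invariant planar graphs of maximum degree three. The worst-case distance from the average tends to $(1-\sqrt{1-\Delta})^2$. For beliefs equally spaced in $[0,1]$, the set of attainable values tends to $[1-\ln 2,\ \ln 2]$.

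## 1 Introduction

A social network that brings its users to agreement may still favor some opinions over others. A natural safeguard is *balance*: every user exerts the same total influence that she receives. Alvim et al. [2] showed that this safeguard works for unbiased agents. On a connected balanced graph, all beliefs converge to their initial average.

They also studied *confirmation bias*, under which an agent discounts an opinion at distance $d$ from her own by the factor $1-d$. They proved that strong connectivity still yields consensus unless every belief is $0$ or $1$, but they did not identify the consensus value. In this paper we ask how much of their averaging theorem extends to biased agents. In other words, how far can the designer of a network move the consensus while keeping every agent balanced?

We answer this question for large sparse networks. The loss can be severe. If 90% of a large population hold belief $0.01$ and the rest hold $0.99$, the average is $0.108$, yet a balanced network can lead everyone to $0.84$.

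*Main Contributions.* We define two numbers $L\le U$ from the distribution of initial beliefs. After sorting, they take $O(n)$ arithmetic operations to compute. In items 1–3, the initial beliefs differ by at most a fixed $\Delta<1$.

1. On every circulation with at most $k$ influencers per agent, the consensus is within $k/(n(1-\Delta)^3)$ of $[L,U]$. A weighted version holds for all strongly-connected graphs (Th. 1).
2. For every sufficiently large population, planar circulations of maximum degree three come arbitrarily close to $L$ and $U$. The values in between are attained with at most four influencers per agent (Th. 2).
3. With $2\le k=o(n)$, the worst-case distance between consensus and average tends to $(1-\sqrt{1-\Delta})^2$ (Cor. 2).
4. For the uniform configuration $B_i=i/(n-1)$ of [2] and $4\le k=o(n)$, the set of attainable values tends to $[1-\ln2,\ln2]$ (Th. 3).

Section 2 reviews earlier work and Section 3 recalls the model. Section 4 defines $L$ and $U$. The proofs occupy Sections 5–7.

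## 2 Related Work

**Confirmation bias.** The model originates in [1], and we use the form given in [2]. The later version [3] normalizes the update by the number of neighbors and identifies the biased consensus on regular *symmetric* circulations. This is the closest result we know of, and Remark 1 shows that balance cannot replace symmetry in it. Convergence has since been proved for wider classes of biases [4, 8] and for changing influence [9]. We know of no earlier description of the attainable limits on non-symmetric circulations.

**Linear averaging.** Without bias the model is a DeGroot process [5], whose limit is the mean of the initial beliefs under the stationary distribution. Olfati-Saber and Murray [7] identified balance as the condition for average consensus on strongly-connected directed graphs.

**Extremal martingales.** Our optimality proof borrows an idea from the work of Hobson and Klimmek [6] on variance swaps, which builds on the Perkins embedding [10]. They match one-jump martingales with dual certificates indexed by a monotone function. Our test functions are indexed in the same way. Since the mean is not conserved here, we derive the certificates from scratch.

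## 3 Background: The Model

There is a set $\mathcal A=\{0,\dots,n-1\}$ of agents. A *belief configuration* is a vector $B\in[0,1]^{\mathcal A}$, and its *spread* is $\max B-\min B$. An *influence graph* specifies the influence $\mathcal I_{j,i}\in[0,1]$ of $j$ on $i$. An agent $j\ne i$ is an *influencer* of $i$ if $\mathcal I_{j,i}>0$.

The graph is *balanced* if $\sum_j\mathcal I_{i,j}=\sum_j\mathcal I_{j,i}$ for every $i$. We reserve the word *circulation* for graphs that are balanced and weakly connected. These are strongly connected [2].

**Definition 1 (Confirmation-Bias Update [2]).** Let $\phi(d)=d(1-|d|)$. Let $P$ be the stochastic matrix with $P_{ij}=\mathcal I_{j,i}/n$ for $j\neq i$. Starting from $B^0=B$, beliefs evolve by
$$B_i^{t+1}=B_i^t+\sum_{j}P_{ij}\,\phi(B_j^t-B_i^t).$$

Each new belief is a convex combination of the old beliefs of the agent and her influencers. Hence $\max B^t$ never increases and $\min B^t$ never decreases. The update commutes with translations and with the *reflection* $B\mapsto 1-B$.

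We use the following theorem of [2]: if $\mathcal I$ is strongly connected and some initial belief lies in $(0,1)$, then all beliefs converge to a common value $c(\mathcal I,B)$. We consider only such configurations and constant ones. This includes every configuration of spread less than $1$.

**Definition 2 (Load and Belief Distribution).** Let $\mathcal I$ be strongly connected, and let $\pi$ be the stationary distribution of $P$. The *load* is $\lambda=\max_i\sum_{j\ne i}P_{ij}$. The *belief distribution* is $\mu=\sum_i\pi_i\delta_{B_i}$, where $\delta_x$ is the unit mass at $x$.

With at most $k$ influencers per agent, $\lambda\le k/n$. The unbiased consensus is the mean $\bar\mu$ of $\mu$. For circulations $\pi$ is uniform, so $\mu$ equals $\mu_B=\frac1n\sum_i\delta_{B_i}$ regardless of the graph.

## 4 Pooling and Motivating Examples

Imagine a group of mass $s$ and common belief $z$ that absorbs a small mass $ds$ of belief $a\le z$, discounting it by the bias factor. Then $s\,dz=-\phi(z-a)\,ds$. This equation conserves $s\,\psi(z-a)$, where
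$$\psi(d)=\frac d{1-d},$$
because $\psi/\psi'=\phi$ on $[0,1)$. In the following procedure, the highest group always absorbs the lowest.

**Definition 3 (Pooling).** Let $\mu$ be a finitely supported distribution on $[0,1]$ whose support has diameter less than $1$. Repeat the following round until one point remains.

1. Let $a$, $x$ and $x^-$ be the smallest, largest and second largest support points (possibly $x^-=a$). Let $s$ be the mass at $x$, called the *pool*.
2. For $m\ge0$, define $x(m)$ by $(s+m)\,\psi(x(m)-a)=s\,\psi(x-a)$.
3. Take the largest $m$, not exceeding the mass at $a$, for which $x(m)\ge x^-$. Move the pool, together with mass $m$ from $a$, to $x(m)$.

The final point is $U(\mu)$. We set $L(\mu)=1-U(\check\mu)$, where $\check\mu$ is the reflection of $\mu$.

Each round empties $a$ or merges the pool with $x^-$, so it shrinks the support. Both $U$ and $L$ commute with translations.

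*Example 1 (Two camps).* If $\mu=(1-q)\delta_a+q\delta_{a+\Delta}$, a single round gives
$$U(\mu)=a+\frac{q\Delta}{1-(1-q)\Delta}.$$
For $a=0.01$, $\Delta=0.98$ and $q=0.1$, this is $0.8405\ldots$

*Example 2 (Three camps).* Put equal masses at $0.1$, $0.5$ and $0.9$. The first round absorbs the camp at $0.1$ and moves the pool to $23/30$. The second ends at $U=57/82\approx0.695$. By symmetry, $L=25/82$.

## 5 Bounds under Strongly-Connected Influence

We construct functions whose population average almost never increases along a run. We then choose one whose average is exactly conserved by pooling.

### 5.1 Test Functions

**Definition 4 (Test Function).** Let $0\le v\le M\le1$. Let $b:[v,M]\to[0,v]$ be non-increasing, with *gap* $D=M-b(M)<1$. For $\xi\in[v,M]$, define $h$ and $Q_\xi$ by
$$h(v)=0,\qquad h'(\xi)=\exp\int_v^\xi\frac{2\,dx}{1-x+b(x)},$$
$$Q_\xi(y)=h(\xi)+h'(\xi)\big((y-\xi)+(y-\xi)^2\big).$$
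The *test function* of $b$ is $g(y)=\max_{\xi\in[v,M]}Q_\xi(y)$, for $y\in[0,M]$.

Since $b\ge b(M)$ and $v\ge b(M)$, the integral above is at most $-2\ln(1-D)$. Thus
$$1\le h'\le(1-D)^{-2},\qquad 0\le h''\le2(1-D)^{-3}\ \text{ a.e.}\tag{1}$$
Differentiating, and using $2h'(\xi)=h''(\xi)(1-\xi+b(\xi))$, gives for almost every $\xi$
$$\partial_\xi Q_\xi(y)=h''(\xi)\,(y-\xi)\,(y-b(\xi)).\tag{2}$$

**Proposition 1 (Contact Points).**

1. For $x\in[v,M]$, we have $g(x)=Q_x(x)=h(x)\ge x-v$ and $g(b(x))=Q_x(b(x))$.
2. Every $x\in[0,M]$ has a *contact point*: some $\xi\in[v,M]$ with $\xi\ge x$ and $g(x)=Q_\xi(x)$.
3. If $0\le x\le\xi$ and $y\in[0,1]$, then $Q_\xi'(x)\,\phi(y-x)\le Q_\xi(y)-Q_\xi(x)$.
4. The function $g$ is at most $h(M)$ and is $(1-D)^{-2}$-Lipschitz.

*Proof.*

1. For both $y=x$ and $y=b(x)$, Eq. 2 is non-negative when $\xi<x$ and non-positive when $\xi>x$. The inequality follows from $h'\geq1$.
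2. For $x\ge v$ use item 1. For $x<v$ any maximizer will do.
3. We have $|Q_\xi'(x)|=h'(\xi)\,|1-2(\xi-x)|\le h'(\xi)$. With $d=y-x$, it follows that $Q_\xi'(x)\phi(d)\le Q'_\xi(x)d+h'(\xi)d^2=Q_\xi(y)-Q_\xi(x)$.
4. Let $\xi$ be a contact point of $x$. Then $g(x)=h(\xi)-h'(\xi)\phi(\xi-x)\le h(M)$. By convexity of $Q_\xi$, we also have $g(x)-g(y)\le Q_\xi(x)-Q_\xi(y)\le h'(\xi)|x-y|$. ∎

The next lemma bounds the biased update by the unbiased update applied to the values of $g$.

**Lemma 1 (One Step).** Suppose that agent $i$ and her influencers have beliefs in $[0,M]$ at time $t$. Then
$$g(B_i^{t+1})\le\sum_jP_{ij}\,g(B_j^t)+\frac{(B_i^{t+1}-B_i^t)^2}{(1-D)^3}.$$

*Proof.* Write $x=B_i^t$ and $x'=B_i^{t+1}=x+u$. For any $\xi\in[v,M]$ with $\xi\ge x$, Prop. 1(3) gives
$$Q_\xi(x')=Q_\xi(x)+Q'_\xi(x)u+h'(\xi)u^2\le\sum_jP_{ij}\,g(B_j^t)+\frac{u^2}{(1-D)^2}.\tag{3}$$
Let $\xi_0$ be a contact point of $x'$. If $\xi_0\ge x$, we are done. Otherwise $\max(v,x')\le\xi_0<x$. For $\xi\ge\xi_0$ we have $x'-b(\xi)\le D$, so Eqs. 1 and 2 yield
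$$g(x')-Q_x(x')=\int_{\xi_0}^xh''(\xi)(\xi-x')(x'-b(\xi))\,d\xi\le\frac{Du^2}{(1-D)^3}.$$
Add Eq. 3 with $\xi=x$. ∎

These errors have a small sum over the entire infinite run, whatever the spread.

**Lemma 2 (Total Squared Movement).** If $\mathcal I$ is strongly connected and $\lambda\le1/8$, then
$$\sum_{t\ge0}\sum_i\pi_i(B_i^{t+1}-B_i^t)^2\le\lambda.$$

*Proof.* We may assume $\lambda>0$. Let $\chi(x)=1+(x-\frac12)^2$ and $G=\chi^2$. On $[0,1]$ we have $1\le G\le25/16$ and $G''\le7$. For $d=y-x\ge0$,
$$\begin{aligned}G(y)-G(x)-G'(x)\phi(d)&=2\chi(x)\big(\chi(y)-\chi(x)-\chi'(x)\phi(d)\big)+(\chi(y)-\chi(x))^2\\&=d^2\big(4x\chi(x)+(x+y-1)^2\big)\ \ge\ \phi(d)^2,\end{aligned}$$
because $(1-d)^2=4x(1-y)+(x+y-1)^2$. By reflection, the lower bound $\phi(d)^2$ also holds for $d<0$.

Put $u=B_i^{t+1}-B_i^t$. Cauchy–Schwarz gives $u^2\le\lambda\sum_jP_{ij}\phi(B_j^t-B_i^t)^2$. Taylor's theorem then gives
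$$G(B_i^{t+1})\le\sum_jP_{ij}G(B_j^t)-\Big(\frac1\lambda-\frac72\Big)u^2\le\sum_jP_{ij}G(B_j^t)-\frac{9u^2}{16\lambda}.$$
Multiply by $\pi_i$ and sum over $i$ and $t$. The terms in $G$ telescope to at most $9/16$. ∎

Summing Lem. 1 in the same way gives the following.

**Corollary 1 (Certificate).** If $\mathcal I$ is strongly connected, $\lambda\le1/8$ and $\max B\le M$, then
$$g(c(\mathcal I,B))\le\int g\,d\mu+\frac{\lambda}{(1-D)^{3}}.$$

### 5.2 Schedules

We now describe pooling as a function of the pool's mass $s$, in a form that also covers continuous distributions. A fraction $\alpha(s)$ of the incoming mass comes from below. The rest already shares the pool's belief $z(s)$.

**Definition 5 (Schedule).** A *schedule* for a distribution $\mu$ consists of:

- a non-increasing Lipschitz function $z:[0,1]\to[0,1]$, whose endpoint $v=z(1)$ is the *value* of the schedule;
- a measurable function $\alpha:[0,1]\to[0,1]$;
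- a non-increasing function $b:[v,z(0)]\to[0,v]$.

With $y=b\circ z$, we require
$$s\,z'(s)=-\alpha(s)\,\phi(z(s)-y(s))\ \text{ a.e.},\qquad\mu=\int_0^1\big(\alpha\,\delta_{y}+(1-\alpha)\,\delta_{z}\big)\,ds.$$
For $M\ge z(0)$, the schedule's *own test function* on $[0,M]$ is obtained by extending $b$ by the constant $b(z(0))$, provided the gap is less than $1$.

**Proposition 2 (Pooling Is a Schedule).** Every $\mu$ as in Def. 3 has a schedule of value $U(\mu)$ in which $z(0)$ and $b(z(0))$ are the largest and smallest support points.

*Proof.* For a point mass, take $z$ and $b$ constant. Otherwise, suppose that round $r$ absorbs mass from $a_r$ and moves the pool from $x_{r-1}$ to $x_r$. If there are $N$ rounds, then
$$a_1\le\dots\le a_N<U(\mu)=x_N<\dots<x_0.$$
Set $b=a_r$ on $(x_r,x_{r-1}]$ and $b(x_N)=a_N$.

Let $s$ run through the mass of the pool. While $s$ runs through the initial atom at $x_0$, or through an atom with which the pool merges, set $\alpha=0$ and keep $z$ constant. While it runs through the mass absorbed from $a_r$ in round $r$, set $\alpha=1$ and keep $s\,\psi(z-a_r)$ constant. The differential equation follows from $\psi/\psi'=\phi$. ∎

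**Lemma 3 (Duality).** Consider a schedule for $\mu$ with $z(0)\le M$. Every test function $g$ on $[0,M]$ satisfies $g(z(1))\le\int g\,d\mu$. For the schedule's own test function, $\int g\,d\mu=0$.

*Proof.* The function $s\,g(z(s))$ is Lipschitz. Fix $s\in(0,1)$ at which $g\circ z$ is differentiable and the differential equation holds. Let $\xi$ be a contact point of $z(s)$. Then $g\circ z-Q_\xi\circ z$ has a minimum at $s$, so its derivative vanishes there. By Prop. 1(3),
$$\frac{d}{ds}\big(s\,g(z)\big)=Q_\xi(z)+\alpha\,Q_\xi'(z)\,\phi(y-z)\le(1-\alpha)\,g(z)+\alpha\,g(y).$$
Integrating over $[0,1]$ proves the inequality.

For the own test function, take $\xi=z(s)$. Then $Q'_z(z)\phi(y-z)=Q_z(y)-Q_z(z)$, which equals $g(y)-g(z)$ by Prop. 1(1). Thus equality holds throughout, and $g(z(1))=h(v)=0$. ∎

Let $W(\mu,\nu)$ be the supremum of $\int f\,d\mu-\int f\,d\nu$ over $1$-Lipschitz functions $f$. This is the Wasserstein distance, which metrizes weak convergence on a compact interval.

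**Proposition 3 (Continuity).** Let $M<1$. The map $U$ extends to all distributions on $[0,M]$, with $|U(\mu)-U(\nu)|\le W(\mu,\nu)/(1-M)^2$. Every schedule for $\mu$ with $z(0)\le M$ has value $U(\mu)$.

*Proof.* Suppose that $\mu$ and $\nu$ have such schedules, with values $v\ge v'$. Let $g$ be the own test function of the second schedule on $[0,M]$. Its gap is at most $M$. By Prop. 1 and Lem. 3,
$$v-v'\le g(v)\le\int g\,d\mu-\int g\,d\nu\le \frac{W(\mu,\nu)}{(1-M)^2}.$$
Both claims follow from Prop. 2 and the density of finitely supported distributions. ∎

### 5.3 The Consensus Value

**Theorem 1 (Consensus Bounds).** Let $\mathcal I$ be strongly connected with load $\lambda$. Let $B$ have spread at most $\Delta<1$ and belief distribution $\mu$. Then
$$L(\mu)-\frac\lambda{(1-\Delta)^3}\le c(\mathcal I,B)\le U(\mu)+\frac\lambda{(1-\Delta)^3}.$$

*Proof.* By reflection it suffices to prove the upper bound, and we may assume $c=c(\mathcal I,B)>U(\mu)$. If $\lambda>1/8$, the bound holds because $c-U(\mu)\le\Delta$ and $\Delta(1-\Delta)^3\le27/256<1/8$.

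Otherwise, let $g$ be the own test function of the pooling schedule on $[0,\max B]$. Its gap is at most $\Delta$, and $\int g\,d\mu=0$. By Prop. 1(1) and Cor. 1, $c-U(\mu)\le g(c)\le\lambda(1-\Delta)^{-3}$. ∎

We next compare the endpoints with the unbiased consensus $\bar\mu$.

**Proposition 4 (Distance from the Mean).** If $\mu$ has finite support of diameter at most $\Delta<1$, then
$$\operatorname{Var}(\mu)\le U(\mu)-\bar\mu\le\big(1-\sqrt{1-\Delta}\big)^2.$$
The same bounds hold for $\bar\mu-L(\mu)$. The upper bound is attained by two camps.

*Proof.* Write $U=U(\mu)$. The own test function satisfies $g\ge Q_U$, so
$$0\ge\bar\mu-U+\int(y-U)^2d\mu\ge\bar\mu-U+\operatorname{Var}(\mu).$$

For the upper bound, translate $\mu$ into $[0,\Delta]$ and put $r=\sqrt{1-\Delta}$. The choice $v=0$, $M=\Delta$, $b\equiv0$ gives the test function $\psi$. By Lem. 3, $\psi(U)\le\int\psi\,d\mu\le\bar\mu/r^2$. Therefore
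$$U-\bar\mu\le U-r^2\psi(U)=1+r^2-\Big((1-U)+\frac{r^2}{1-U}\Big)\le(1-r)^2.$$
Example 1 with $q=r/(1+r)$ gives equality. Reflection gives the claims about $L$. ∎

## 6 Attaining the Bounds under Balanced Influence

Pooling is sequential, whereas an influence graph is fixed and all agents update at once. We therefore lay out the stages of pooling along a path of collectors, each supplied with one belief by a long chain of agents. The output of the last collector refills all the chains. Their lengths are chosen so that they run out together, when almost everyone holds the output belief.

### 6.1 Ladders

**Definition 6 (Ladder).** Let $f_0,\dots,f_R>0$ have partial sums $S_r=f_0+\dots+f_r\le1$. A *ladder* has *collectors* $\mathsf p_0,\dots,\mathsf p_R$, *distributors* $\mathsf q_0,\dots,\mathsf q_R$, and the following edges:

- for $1\le r\le R$, the edges $\mathsf p_{r-1}\to\mathsf p_r$ and $\mathsf q_r\to\mathsf q_{r-1}$, both of influence $S_{r-1}$;
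- the edge $\mathsf p_R\to\mathsf q_R$, of influence $S_R$;
- for $0\le r\le R$, a directed path from $\mathsf q_r$ to $\mathsf p_r$, called *rung* $r$, all of whose edges have influence $f_r$.

The interiors of the rungs are non-empty and partition the remaining agents. We write $\mathsf e_r$ for the last interior agent of rung $r$.

A ladder is a planar circulation of maximum degree at most three. Each agent has at most two influencers, and $\lambda\le1/n$.

**Lemma 4 (Flux).** Let $\mathcal I$ be a ladder with $n\ge8$, and let $g$ be a test function with gap $D$. Suppose that the agents of $X\subseteq\mathcal A$ and their influencers stay in the domain of $g$ up to time $T$. Then
$$\sum_{i\in X}\big(g(B_i^T)-g(B_i^0)\big)\le\frac1n\sum_{t<T}\ \sum_{i\in X,\,j\notin X}\big(\mathcal I_{j,i}\,g(B_j^t)-\mathcal I_{i,j}\,g(B_i^t)\big)+\frac1{(1-D)^3}.$$

*Proof.* By Lem. 1, the increase of $g(B_i^t)$ in one step is at most $\frac1n\sum_j\mathcal I_{j,i}(g(B_j^t)-g(B_i^t))$ plus an error term. By balance, we may replace $\sum_j\mathcal I_{j,i}\,g(B_i^t)$ with $\sum_j\mathcal I_{i,j}\,g(B_i^t)$. On summing over $i\in X$, the edges inside $X$ cancel. By Lem. 2, the errors total at most $n\lambda(1-D)^{-3}$. ∎

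The next proposition is the main step of the construction. It allows a fraction $\omega$ of the population to hold arbitrary beliefs, which we need in Section 7.

**Proposition 5 (Realization).** Let $\mu$ be a distribution on $[0,M]$ with $M<1$, let $w=U(\mu)$, and let $0\le\omega<1$. Consider configurations $B$, of sizes $n\to\infty$, for which $\mu_B$ converges weakly to some $\mu^*\ge(1-\omega)\mu$. For every $\epsilon>0$ and all large $n$, there is a ladder with
$$c(\mathcal I,B)\ge w-\omega\,\psi(w)-\epsilon.$$

*Proof.* Let $\beta=(1-M)/2$ and $0<\gamma\le\beta/2$. In this proof, $o(1)$ denotes a quantity that vanishes when first $n\to\infty$ and then $\gamma\to0$.

*Step 1: Rounding.* Take a grid of mesh $\gamma$ that avoids the atoms of $\mu$. At most $2/\gamma$ of its open cells meet $[0,M]$. Discard the cells of mass less than $\gamma^2$. Move the mass of each remaining cell to its left endpoint, or to $0$ if that endpoint is negative, and normalize.

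The resulting distribution $\nu$ has atoms of mass at least $\gamma^2$, and $W(\mu,\nu)\le3\gamma$. By Prop. 3, $U(\nu)=w+o(1)$. By weak convergence, the cell of an atom $a$ asymptotically contains at least a fraction $(1-\omega)(1-2\gamma)\nu\{a\}$ of the agents. Their beliefs lie in $[a,a+\gamma]$.

*Step 2: The ladder.* Take the pooling schedule of $\nu$, and let $s_0$ be the mass of the highest atom. Choose points $s_0<\dots<s_R=1$ that include all breakpoints of the schedule and satisfy
$$\rho_r:=s_r/s_{r-1}-1\le\beta\gamma\qquad(1\le r\le R).$$
Put $s_{-1}=0$ and $z_r=z(s_r)$. Let $y_r$ be the belief of the mass that enters the pool during $(s_{r-1},s_r)$. Then $y_0=z_0$, $z_R=U(\nu)$ and $\nu=\sum_r(s_r-s_{r-1})\delta_{y_r}$.

For $r\ge1$ we have $y_r\le z_r\le z_{r-1}\le M$ and $s_r\psi(z_r-y_r)=s_{r-1}\psi(z_{r-1}-y_r)$. The last equation rearranges to
$$z_{r-1}-z_r=\rho_r\,(z_r-y_r)\,(1-z_{r-1}+y_r).\tag{4}$$

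To compensate for the rounding, we weaken the rungs slightly. Set
$$\theta=\frac{1-\gamma}{1+2\gamma/\beta},\qquad f_0=s_0,\qquad f_r=\theta\rho_rS_{r-1}\quad(r\geq 1).$$
By induction, $S_r\le s_r$ and $f_r\le s_r-s_{r-1}$. Since $1+\theta\rho\ge(1+\rho)^\theta$,
$$1\ge S_R\ge s_0^{1-\theta}\ge\gamma^{2(1-\theta)}=1-o(1).\tag{5}$$
None of these parameters depends on $n$.

Let $\sigma=(1-\omega)(1-3\gamma)$ and $\ell_r=\lfloor\sigma f_rn\rfloor$. Assign agents with beliefs in $J_r=[y_r,y_r+\gamma]$ to $\mathsf p_r$ and to the last $\ell_r$ interior positions of rung $r$. Step 1 supplies enough agents when $n$ is large. The remaining agents serve as the distributors and as an initial segment of rung $0$. Finally, put $T=\lfloor(1-\gamma)\sigma n^2\rfloor$.

*Step 3: The rungs last until time $T$.* Number the last $\ell_r$ interior agents of rung $r$ as $1,\dots,\ell_r$, in the direction of the path. Let $m_k^t$ be the largest distance from $J_r$ of a belief held at time $t$ by agents $k,\dots,\ell_r$. Set $m_0^t=1$.

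Each of these agents moves at most a fraction $p=f_r/n$ of the way to her predecessor. Distance from an interval is convex and $m_{k-1}^t\ge m_k^t$, so
$$m_k^{t+1}\le(1-p)\,m_k^t+p\,m_{k-1}^t.$$
By induction, $m_k^t\le\Pr[\mathrm{Bin}(t,p)\ge k]$. Since $Tp\le(1-\gamma)\sigma f_rn$, Chebyshev's inequality gives
$$\max_{t\le T}\operatorname{dist}(B^t_{\mathsf e_r},J_r)\to0\quad\text{as }n\to\infty.\tag{6}$$
Collectors are influenced only by one another and by the agents $\mathsf e_r$. For large $n$, all these agents therefore stay in $[0,M+2\gamma]\subseteq[0,1-\beta]$ up to time $T$.

*Step 4: The collectors reach their targets.* We claim that for every $r$ and $\eta>0$ there is a constant $C$ such that, for all large $n$,
$$B^t_{\mathsf p_r}\ge z_r-\eta\qquad\text{whenever }Cn\le t\le T.\tag{7}$$

Let $r\ge1$, and let $x,x',y$ be the current beliefs of $\mathsf p_r,\mathsf p_{r-1},\mathsf e_r$. In one step, $x$ changes by $S_{r-1}\Phi/n$, where
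$$\Phi=\phi(x'-x)+\theta\rho_r\,\phi(y-x).$$
We first show that $\Phi>0$ whenever $0\le x<z_r$, $z_{r-1}\le x'\le1-\beta$ and $y\in J_r$. Put $E=x'-x$, so that $z_{r-1}-z_r<E\le1-\beta$.

- If $y\ge x$, then $\Phi\ge\phi(E)>0$.
- If $E>\gamma$, then $\phi(E)>\beta\gamma\ge\rho_r$, so $\Phi>0$.
- Otherwise, $0<x-y\le z_r-y_r$ and $x\ge z_{r-1}-\gamma$. As $1-z_{r-1}+y_r\ge\beta$, we get $1-x+y\le(1+2\gamma/\beta)(1-z_{r-1}+y_r)$. Eq. 4 now gives
$$\theta\rho_r\,\phi(x-y)\le(1-\gamma)(z_{r-1}-z_r)<(1-\gamma)E\le\phi(E).$$

For $r=0$, the change is $s_0\Phi/n$ with $\Phi=\phi(y-x)$. This too is positive when $x<z_0$ and $y\in J_0$.

We prove Eq. 7 by induction on $r$. By compactness, there are $\kappa,\eta'>0$ such that $\Phi\ge\kappa$ for $0\le x\le z_r-\eta/2$, even when the conditions $x'\ge z_{r-1}$ and $y\in J_r$ are relaxed by $\eta'$. By Eq. 6 and the induction hypothesis, the relaxed conditions hold from some time $C'n$ until $T$.

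During that period, $x$ rises by at least $\kappa s_0/n$ per step whenever $x\le z_r-\eta/2$, and it never moves by more than $1/n$. It thus passes $z_r-\eta/2$ within $O(n)$ steps and then stays above $z_r-\eta/2-1/n$. This proves Eq. 7.

*Step 5: The output is close to $w$.* Let $g$ be the own test function of the schedule of $\nu$ on $[0,1-\beta]$. It vanishes at $U(\nu)$ and is $\beta^{-2}$-Lipschitz, so $|g|\le\beta^{-2}$. Apply Lem. 4 to the set of collectors and multiply by $n/T$. With Eq. 6, this gives
$$\frac{S_R}T\sum_{t<T}g(B^t_{\mathsf p_R})\le\sum_rf_r\,g(y_r)+o(1)=\int g\,d\nu+o(1)=o(1).$$
The middle equality uses $f_r\le s_r-s_{r-1}$ and Eq. 5.

By Prop. 1, every $x\in[0,1-\beta]$ with $x\ge U(\nu)-\gamma$ satisfies $|x-U(\nu)|\le g(x)+2\gamma\beta^{-2}$. By Eq. 7, this applies to $B^t_{\mathsf p_R}$ at all but $O(n)$ of the $T$ times. Hence
$$\frac1T\sum_{t<T}|B^t_{\mathsf p_R}-w|=o(1).\tag{8}$$

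*Step 6: From the output to the consensus.* Take the test function $\tilde g$ on $[0,1]$ with $v=1-w$ and $b\equiv1-w$. Its gap is $w<1$, and its function $h$ is $\psi(x-v)$. Put $F(x)=\tilde g(1-x)$. By Prop. 1, $F$ is Lipschitz, $F\le\psi(w)$, $F(w)=0$, and $F(x)\ge w-x$ for $x\le w$. By reflection, Lem. 4 and Cor. 1 apply to $F$.

Let $H=\sum_rf_rF(y_r)$. The agents placed at the ends of the rungs form a fraction $1-\omega+o(1)$ of the population. Bounding $F$ by $\psi(w)$ on all other agents, we get
$$\frac1n\sum_iF(B_i^0)\le\sigma H+\omega\,\psi(w)+o(1).$$
Now apply Lem. 4 to the complement of the collectors, whose number does not depend on $n$. By Eqs. 6 and 8,
$$\frac1n\sum_i\big(F(B_i^T)-F(B_i^0)\big)\le\frac1{n^2}\sum_{t<T}\Big(S_RF(B^t_{\mathsf p_R})-\sum_rf_rF(B^t_{\mathsf e_r})\Big)+o(1)=-\sigma H+o(1).$$
Thus $\frac1n\sum_iF(B_i^T)\le\omega\psi(w)+o(1)$.

Cor. 1, applied to the run starting at $B^T$, gives the same bound for $F(c)$, where $c=c(\mathcal I,B)$. If $c<w$, then $w-c\le F(c)$. Choosing $\gamma$ small and then $n$ large completes the proof. ∎

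### 6.2 The Range of Consensus

**Lemma 5 (Interpolation).** If $\mathcal I^-$ and $\mathcal I^+$ are circulations, then so is $\mathcal I^\tau=(1-\tau)\mathcal I^-+\tau\mathcal I^+$ for $\tau\in[0,1]$. Moreover, $c(\mathcal I^\tau,B)$ is continuous in $\tau$.

*Proof.* Balance and connectivity are preserved. The consensus equals both $\inf_t\max B^t$ and $\sup_t\min B^t$, and each $B^t$ is continuous in $\tau$. It is therefore both upper and lower semicontinuous. ∎

**Theorem 2 (Attainable Values).** For all $\Delta<1$ and $\epsilon>0$ there is $n_0$ such that the following holds for every configuration $B$ with $n\ge n_0$ agents and spread at most $\Delta$.

1. There are ladders $\mathcal I^+$ and $\mathcal I^-$ with $c(\mathcal I^+,B)\ge U(\mu_B)-\epsilon$ and $c(\mathcal I^-,B)\le L(\mu_B)+\epsilon$.
2. Every $c$ with $L(\mu_B)+\epsilon\le c\le U(\mu_B)-\epsilon$ is the consensus value of a circulation with at most four influencers per agent.

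*Proof.* Suppose that $\mathcal I^+$ fails to exist for configurations of arbitrarily large size. Translate them into $[0,\Delta]$, and pass to a subsequence along which $\mu_B$ converges weakly to some $\mu$. By Prop. 3, $U(\mu_B)\to U(\mu)$. Then Prop. 5, with $\omega=0$ and $\epsilon/2$, gives a contradiction. Reflection gives $\mathcal I^-$, and item 2 follows from Lem. 5. ∎

Combining Th. 1, Th. 2 and Prop. 4 gives the best possible replacement for the averaging theorem in terms of the spread.

**Corollary 2 (Worst-Case Deviation).** Fix $\Delta<1$ and $2\le k_n=o(n)$. Consider $n$-agent configurations of spread at most $\Delta$, and circulations with at most $k_n$ influencers per agent. As $n\to\infty$,
$$\sup_{\mathcal I,B}\Big|c(\mathcal I,B)-\frac1n\sum_iB_i\Big|\ \longrightarrow\ \big(1-\sqrt{1-\Delta}\big)^2.$$

*Remark 1.* The update in [3] agrees with Def. 1 when all influences are positive. By Lem. 5, mixing a ladder with a sufficiently small multiple of a clique changes its consensus arbitrarily little. The resulting graph is complete, hence regular, and it is balanced. The deviations constructed here therefore also occur on regular circulations in the model of [3].

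## 7 Uniform Beliefs

The uniform configuration of [2] has spread $1$, so it needs a separate argument. We first solve the pooling problem on shorter intervals.

**Lemma 6 (Uniform Schedule).** Let $0<\Delta<1$. The uniform distribution on $[a,a+\Delta]\subseteq[0,1]$ has a schedule with $z(0)=a+\Delta$ and value $a+V(\Delta)$, where
$$V(\Delta)=\int_0^\Delta\frac{\Delta-x}{\Delta-x^2}\,dx\ \longrightarrow\ \ln2\quad\text{as }\Delta\to1.$$
Its own test function on $[0,a+\Delta]$ has gap $\Delta$ and is at most $\ln\frac1{1-\Delta}$.

*Proof.* Write $x=\Delta(1-s)$, and set
$$\alpha(s)=\frac{\Delta-x}{\Delta-x^2},\qquad y(s)=a+\Delta\int_0^s\alpha,\qquad z(s)=a+\Delta-\Delta\int_0^s(1-\alpha).$$
Then $z-y=x$ and $1-\alpha=\phi(x)/(\Delta-x^2)$. Consequently $sz'=-(\Delta-x)(1-\alpha)=-\alpha\phi(x)$.

The function $y$ increases and $z$ strictly decreases. They meet at $s=1$, at the point $a+V(\Delta)$. Hence $b=y\circ z^{-1}$ is as required by Def. 5. Since $\alpha\,ds=dy/\Delta$ and $(1-\alpha)\,ds=-dz/\Delta$, the represented distribution is uniform.

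As a function of $x$, the pool's belief satisfies $dz=(1-\alpha)\,dx$. Therefore
$$h'(z)=\exp\int_0^x\frac{2\xi\,d\xi}{\Delta-\xi^2}=\frac\Delta{\Delta-x^2}\le\frac1{1-x}.$$
By Prop. 1(4), $g\le h(a+\Delta)\le\int_0^\Delta\frac{dx}{1-x}=\ln\frac1{1-\Delta}$.

Finally, the integrand of $V$ lies in $[0,1]$ and tends to $1/(1+x)$ as $\Delta\to1$. Bounded convergence gives the limit $\ln 2$. ∎

**Theorem 3 (Range for Uniform Beliefs).** Let $B_i=i/(n-1)$ and $4\le k_n=o(n)$. Let $\mathcal C_n$ be the set of consensus values of circulations with at most $k_n$ influencers per agent. For every $\epsilon>0$ and all large $n$,
$$[1-\ln2+\epsilon,\ \ln2-\epsilon]\ \subseteq\ \mathcal C_n\ \subseteq\ [1-\ln2-\epsilon,\ \ln2+\epsilon].$$

*Proof.* Fix $a\in(0,1)$. Let $g$ be the test function of Lem. 6 for the interval $[a,1]$. By Lem. 3, $\int_a^1g=0$, so
$$\frac1n\sum_ig(B_i)\ \longrightarrow\ \int_0^ag\ \le\ a\ln(1/a).$$
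The load is at most $k_n/n\to0$. By Cor. 1 and Prop. 1(1),
$$\limsup_n\ \sup\mathcal C_n\le a+V(1-a)+a\ln(1/a).$$
The right-hand side tends to $\ln2$ as $a\to0$.

Conversely, let $\mu$ be uniform on $[0,1-a]$. By Prop. 3 and Lem. 6, $U(\mu)=V(1-a)$. The distributions $\mu_B$ converge to the uniform distribution on $[0,1]$, which is at least $(1-a)\mu$. Apply Prop. 5 with $\omega=a$. Since $V(1-a)-a\,\psi(V(1-a))\to\ln2$ as $a\to0$, for all large $n$ some ladder has consensus at least $\ln2-\epsilon$.

The reflection of $B$ is a relabeling of $B$, so the corresponding statements hold at $1-\ln2$. Lem. 5 supplies the intermediate values. ∎

## 8 Conclusions

Under confirmation bias, balance does not determine the consensus. For large sparse circulations and spread bounded away from $1$, it confines the consensus asymptotically to the pooling interval $[L,U]$ and to no smaller set. By Prop. 4, this interval extends at least one variance to each side of the average. For equally spaced beliefs in $[0,1]$, the limiting range is $[1-\ln2,\ln2]$.

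Two questions remain open. The error in Th. 1 need not vanish on dense graphs, and we do not know whether a dense circulation can leave $[L,U]$ by a constant amount. Also, Th. 2 uses compactness and gives no rate, so we do not know how many agents are needed to come within $\epsilon$ of an endpoint.
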